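# Stable Disagreement in Large Kuramoto Networks with Antagonistic Interactions: Exact Connectivity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns $n$ identical discrete-time Kuramoto oscillators on a fixed, bidirectional, unweighted signed graph, with stepsize at most $1/n$. An antagonistic link transmits the negative of a phase. Meng, Shi, Johansson, Cao and Hong showed that, on connected graphs and for small stepsizes, the phases reach consensus in absolute values whenever they start in $(-\pi/2,\pi/2)$. We show that this half circle cannot be enlarged, even on almost complete graphs. For every $n\ge6$ we construct a network with only five missing links (seven if $n$ is odd) that has an exponentially stable equilibrium without consensus in absolute values. It attracts an open set of initial states in which a single phase lies outside the half circle, by an arbitrarily small amount. We then prove matching bounds for all sufficiently large $n$. With fewer missing links, or with minimum degree at least $n-3$, every stable equilibrium is in consensus in absolute values, whatever the signs. Minimum degree $n-4$ is not enough.

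## 1. Introduction

Consensus over signed graphs was studied by Altafini (2013) in a model where a node receives the negated state of each antagonistic neighbor. For switching graphs, convergence of the absolute values of the states was established under joint connectivity conditions (Hendrickx, 2014; Meng et al., 2016; Proskurnikov et al., 2016), and exponential convergence was characterized in (Liu et al., 2017). Meng et al. (2016) allowed state-dependent weights, which let them treat Kuramoto oscillators with coupling $\sin(\theta_i-\theta_j)$ on cooperative links and $\sin(\theta_i+\theta_j)$ on antagonistic links. Their conclusion holds for every sign pattern, but it requires all initial phases to lie in $(-\pi/2,\pi/2)$.

For cooperative oscillators, a dense graph can take the place of a half-circle condition. Taylor (2012) proved that synchrony is the only stable state when the minimum degree is at least $0.9395(n-1)$. The constant was lowered in (Ling et al., 2019), to $3/4$ in (Kassabov et al., 2021), and below $3/4$ in (Lepsveridze and Zhang, 2026). A computer-assisted preprint of O'Keeffe (2026) gives its exact value as $0.6929\ldots$. Signed Kuramoto networks have also been analyzed (Delabays et al., 2019; McRae, 2025; Yoon and Kuehn, 2026). In those works a negative link has the repulsive coupling $-\sin(\theta_i-\theta_j)$, which gives a different model. We know of no earlier density result for the coupling of Meng et al.

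In this paper we ask how far their half-circle result can be extended, and we determine exactly how dense a large graph must be to exclude stable disagreement for all sign patterns. No fraction of $n$ smaller than one suffices. For large $n$, the critical minimum degree is $n-3$, and the fewest missing links that permit stable disagreement is five for even $n$ and seven for odd $n$. The counterexamples are explicit. The matching bounds use a contradiction argument, with a structure theorem for equiangular lines (Balla et al., 2018; Jiang et al., 2021) as the main outside tool.

## 2. Problem Formulation and Main Results

The node set is $\mathcal V=\{1,\dots,n\}$, and node $i$ has phase $\theta_i\in\mathbb R/2\pi\mathbb Z$. We write $\mathbf 1_X$ for the indicator vector of $X\subseteq\mathcal V$, $e_i=\mathbf 1_{\{i\}}$, and $\|\cdot\|$ for the Euclidean or operator norm. For a symmetric matrix $H$ we put $H(v,v')=v^{\rm T}Hv'$ and $H[v]=H(v,v)$.

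### 2.1 Interaction Graph

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, bidirectional and connected, with adjacency matrix $A$. Two distinct nonadjacent nodes form a *missing link*, and $B=\mathbf 1\mathbf 1^{\rm T}-I-A$ is the adjacency matrix of the missing links. A link is *positive* (cooperative) if $R_{ij}=R_{ji}=1$ and *negative* (antagonistic) if $R_{ij}=R_{ji}=-1$. All other entries of $R$ are zero.

### 2.2 Node Dynamics

We use the oscillator model of (Meng et al., 2016, Section 4):
$$\theta_i(k+1)=\theta_i(k)-\mu\sum_{j}A_{ij}\sin\big(\theta_i(k)-R_{ij}\theta_j(k)\big).\tag{1}$$

**Assumption 2.1.** The graph and the signs are fixed in time, and $0<\mu\le1/n$.

System (1) is gradient descent for the energy
$$U(\theta)=-\sum_{\{i,j\}\in\mathcal E}\cos(\theta_i-R_{ij}\theta_j).$$

**Definition 2.1.** A state is *in consensus in absolute values* if $\cos\theta_1=\dots=\cos\theta_n$. Equivalently, the representatives of the phases in $(-\pi,\pi]$ have the same absolute value. An equilibrium of (1) is *spurious* if it is Lyapunov stable and is not in consensus in absolute values.

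### 2.3 Main Results

Meng et al. obtain consensus in absolute values when all $|\theta_i(0)|<\pi/2-\delta$ and $\mu<(1-\lambda^*)/n$, where $\lambda^*=\sin(\pi-2\delta)/(\pi-2\delta)$. The following network shows that $\pi/2$ cannot be increased, even for one node.

**Counterexample.** Let $n\ge6$. Take nodes $a,a_1,a_2,b,b_1,b_2$ and a set $Z$ of $n-6$ further nodes. From the complete graph delete
$$ab,\quad aa_1,\quad aa_2,\quad bb_1,\quad bb_2 .$$
If $n$ is odd, also delete $az_0$ and $bz_0$ for one node $z_0\in Z$. Split the nodes of $Z$ that remain adjacent to $a$ and $b$ into equal halves $Z_+$ and $Z_-$. The negative links are $ab_2$, $ba_2$, and all links between $\{a,b\}$ and $Z_-$.

**Theorem 2.1.** *Let $n\ge6$ and let Assumption 2.1 hold. On this network, system (1) has an exponentially stable spurious equilibrium. For every $\varepsilon>0$, its region of attraction contains a nonempty open set of states with*
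$$\theta_b\in(\pi/2,\pi/2+\varepsilon),\qquad \theta_i\in(\pi/2-\varepsilon,\pi/2)\quad\text{for all }i\ne b.$$

The next result shows that no large counterexample has fewer missing links. It also gives a degree condition, under which as many as $n$ links may be missing.

**Theorem 2.2.** *There is an $n_0$ with the following property. Let $n\ge n_0$, let Assumption 2.1 hold, and suppose that either*

*(i) $\mathcal G$ has minimum degree at least $n-3$, or*

*(ii) $\mathcal G$ has at most four missing links if $n$ is even, and at most six if $n$ is odd.*

*Then, for every choice of signs, every local minimum of $U$ is in consensus in absolute values, and (1) has no spurious equilibrium.*

Condition (ii) is sharp by Theorem 2.1. Condition (i) is sharp as well.

**Theorem 2.3.** *For every sufficiently large $n$ there is a signed graph with minimum degree $n-4$ on which, under Assumption 2.1, system (1) has an exponentially stable spurious equilibrium.*

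**Remark 2.1.** Theorem 2.2 needs some lower bound on $n$. The cooperative five-cycle satisfies both (i) and (ii), and its twisted state $\theta_i=2\pi i/5$ is stable (Wiley et al., 2006). Our proof gives no explicit $n_0$. The theorem covers local minima with singular Hessian, but it does not assert convergence from almost every initial state.

## 3. Proofs

We begin with three lemmas and then prove the theorems in order. Put $c_i=\cos\theta_i$ and $s_i=\sin\theta_i$. Give each link the *weight*
$$w_{ij}=\cos(\theta_i-R_{ij}\theta_j)=c_ic_j+R_{ij}s_is_j,$$
and let $d_i=\sum_jA_{ij}w_{ij}$. The Hessian $H$ of $U$ satisfies
$$H[v]=\sum_{\{i,j\}\in\mathcal E}w_{ij}(v_i-R_{ij}v_j)^2,\qquad H_{ii}=d_i,\qquad H_{ij}=-A_{ij}s_is_j-R_{ij}c_ic_j\quad(i\neq j).\tag{2}$$
Since $\partial_iU=s_i(Ac)_i-c_i(Rs)_i$, a state is an equilibrium exactly when
$$(Ac)_i=d_ic_i,\qquad (Rs)_i=d_is_i\qquad\text{for all }i.\tag{3}$$

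To *flip* node $i$ is to replace $\theta_i$ by $-\theta_i$ and reverse the signs of its links. This is the gauge transformation of (Altafini, 2013). It preserves $U$, the dynamics, and all $c_j$ and $d_j$. The reflection $\theta\mapsto\pi\mathbf 1-\theta$ also preserves $U$.

**Lemma 3.1.** *Under Assumption 2.1, every limit point of a trajectory is an equilibrium, and every Lyapunov stable equilibrium is a local minimum of $U$. An equilibrium with $H\succ0$ is exponentially stable.*

*Proof.* These facts are standard; see (Absil and Kurdyka, 2006) for continuous time. By (2), $\|H\|\le2(n-1)$ everywhere. Hence each step lowers $U$ by at least $(\mu/n)\|\nabla U\|^2$, which gives the first claim. If $H\succ0$, the eigenvalues of $I-\mu H$ lie in $(-1,1)$, which gives the last.

The trigonometric polynomial $U$ has finitely many critical values. So an equilibrium $\theta$ has a closed neighborhood containing no equilibrium of lower energy. Every trajectory that starts there with energy below $U(\theta)$ must leave this neighborhood. Thus $\theta$ is unstable unless it is a local minimum. ∎

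**Lemma 3.2.** *An equilibrium that is not in consensus in absolute values has $c_i>0$ for some $i$ and $c_j<0$ for some $j$.*

*Proof.* Otherwise, after a reflection and flips, all phases lie in $[0,\pi/2]$. At a node $i$ of largest phase, every term $\sin(\theta_i\mp\theta_j)$ is nonnegative, and hence zero. This forces $\theta_j=\theta_i$ for each neighbor $j$. By connectivity, all phases are equal. ∎

The next lemma moves along a path of constant energy, an argument used for cooperative networks in (Wu, 2026).

**Lemma 3.3.** *Let $\theta$ be a local minimum of $U$. If $X\subseteq\mathcal V$ contains no negative link and $H[\mathbf 1_X]=0$, then*
$$\sum_{i\in X}A_{ij}\sin(\theta_j-R_{ij}\theta_i)=0\qquad\text{for every }j\notin X.$$
*Moreover, $d_i>0$ for all $i$.*

*Proof.* The function $U(\theta+\tau\mathbf 1_X)$ is a linear combination of $1$, $\cos\tau$ and $\sin\tau$. Its first two derivatives vanish at $0$, so it is constant. For small $\tau$, the state $\theta+\tau\mathbf 1_X$ is therefore a local minimum, and hence an equilibrium.

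Along this line, $\partial_jU$ is a constant plus $\sum_{i\in X}A_{ij}\sin(\theta_j-R_{ij}\theta_i-R_{ij}\tau)$. By linear independence of $1,\cos\tau,\sin\tau$, this sum vanishes identically. That is impossible when $X=\{i\}$ and $j$ is a neighbor of $i$, so $d_i=H[e_i]>0$. ∎

### 3.1 Proof of Theorem 2.1

Let $N=n-6$, and consider the states
$$\theta_a=\tfrac\pi2-\xi,\quad\theta_b=\tfrac\pi2+\xi,\quad\theta_{b_i}=\tfrac\pi2-x_i,\quad\theta_{a_i}=\tfrac\pi2+x_i\ \ (i=1,2),\quad\theta_z=\tfrac\pi2\ \ (z\in Z).$$
The forces on each $z\in Z$ cancel in pairs. The forces of $Z_+$ and $Z_-$ on $a$ cancel, and likewise on $b$. Substitution shows that (1) preserves this family. With $D=N+2\cos x_1+2\cos x_2$, it acts by
$$\begin{aligned}\xi^+&=\xi+2\mu\sin\tfrac{x_1+x_2}{2}\,\cos\big(\xi+\tfrac{x_2-x_1}{2}\big),\\ x_1^+&=x_1+\mu\big(\sin(\xi-x_1)-D\sin x_1\big),\\ x_2^+&=x_2+\mu\big(\sin(\xi+x_2)-D\sin x_2\big).\end{aligned}\tag{4}$$

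Fix $0<\xi_0<\min\{\varepsilon,\pi/3\}$. We first show that the box $\Omega=[\xi_0,2\pi/3]\times[0,\pi/6]^2$ is invariant. In $\Omega$,
$$x_i^+=x_i+\mu\big(\sin\xi\cos x_i-(D\pm\cos\xi)\sin x_i\big),\qquad 2\le D\pm\cos\xi\le n-1.$$
Thus $0\le x_i^+\le x_i+\mu(1-2\sin x_i)\le\pi/6$. The last inequality holds because its left side increases with $x_i$. Also $\xi^+$ increases with $\xi$, is at least $\xi_0$ at $\xi=\xi_0$, and is at most $2\pi/3$ at $\xi=2\pi/3$.

At an equilibrium in $\Omega$ we have $x_1,x_2>0$, since $\sin\xi>0$. The first line of (4) then gives $\xi=\pi/2-(x_2-x_1)/2$. The other two lines give $D\sin x_1=\cos\frac{x_1+x_2}2=D\sin x_2$. Hence
$$\xi=\pi/2,\qquad x_1=x_2=x,\qquad N\tan x+4\sin x=1.\tag{5}$$
The last equation has exactly one root in $(0,\pi/6)$. So $\Omega$ contains exactly one equilibrium $\theta^*$, and by Lemma 3.1 every trajectory in $\Omega$ converges to it. Since $\theta_a^*=0$ and $\theta_b^*=\pi$, it is not in consensus in absolute values.

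At $\theta^*$, the links from $\{a,b\}$ to $Z$ have weight $0$, and the links $ab_i$ and $ba_i$ have weight $\sin x>0$. The nodes other than $a,b$ form a clique of positive links with positive weights. By (2), $H\succeq0$. If $H[v]=0$, then $v$ is constant on the clique, $v_a=v_{b_1}=-v_{b_2}$, and $v_b=v_{a_1}$. Hence $v=0$, and $\theta^*$ is exponentially stable.

Its region of attraction is therefore open in the full state space. It contains the state $(\xi,x_1,x_2)=(\xi_0,0,0)$, which lies in the closure of the open box in the theorem. So it meets that box. ∎

### 3.2 Proof of Theorem 2.2: Two Groups of Nodes

By Lemma 3.1 it suffices to treat local minima. Suppose that, along a sequence $n\to\infty$, there are signed graphs satisfying (i) or (ii) with a local minimum $\theta$ that is not in consensus in absolute values. We pass to subsequences freely, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over the nodes concerned. Since $H\succeq0$, we have the Cauchy–Schwarz inequality $H(v,v')^2\le H[v]H[v']$.

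Each node lies on at most six missing links. With $C=\sum_ic_i$, the first equation of (3) reads
$$(d_i+1)c_i=C-(Bc)_i.\tag{6}$$
Applying (6) at the two nodes given by Lemma 3.2 yields $|C|\le6$. Consequently
$$(d_i+1)|c_i|\le12\qquad\text{for all }i.\tag{7}$$

Let
$$L=\{j:|c_j|\le1/4\},\qquad M=\mathcal V\setminus L,\qquad m=|M|.$$
Then $d_i=O(1)$ on $M$. Flip nodes so that $s_j>0$ on $L$. For adjacent $j,k\in L$ we then have $H_{jk}\le-7/8$.

Let $v_j=1/(d_j+1)$ on $L$ and $v=0$ on $M$, and put $\Sigma=\sum_jv_j$. Since $\|v\|^2\le\Sigma$,
$$0\le H[v]\le\Sigma-\tfrac78(\Sigma^2-7\Sigma).$$
Thus $\Sigma=O(1)$. By (7) and the bound on $C$,
$$\sum_{j\in L}|c_j|=O(1),\qquad \sum_{i\in M}c_i=O(1).\tag{8}$$

For $i\in M$ define
$$\sigma_i=\operatorname{sign}c_i,\qquad q_i=-\sum_{k\in M}B_{ik}\sigma_i\sigma_k.$$
We call the two level sets of $\sigma$ the *classes*.

Under (ii), all but at most twelve nodes lie on no missing link. By (6), their cosines all have the sign of $C$, so $\sum_i|c_i|\le|C|+24$ and $m=O(1)$. It therefore remains to exclude two cases: $m$ is constant, or $m\to\infty$ and (i) holds.

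### 3.3 Proof of Theorem 2.2: The Case of Constant $m$

By (2),
$$0\le H[\mathbf 1_L]=4\sum_{\text{negative links in }L}w_{jk}+\sum_{i\in M}\sum_{j\in L}A_{ij}w_{ij}.\tag{9}$$
Each weight in the first sum is at most $-7/8$. The second sum is $\sum_{i\in M}d_i+O(1)=O(1)$. So $L$ contains $O(1)$ negative links, and $H[\mathbf 1_L]=O(1)$.

If $m=0$, then (9) leaves no negative link. All phases lie in $(0,\pi)$, and the largest-phase argument of Lemma 3.2 makes them equal. Hence $m\ge1$.

For $j\in L$ we have $d_j\ge\frac78n-O(1)$. By (7) we obtain, in turn,
$$c_j=O(1/n),\qquad s_j=1-O(1/n^2),\qquad d_j=n+O(1).$$
For $i\in M$, Cauchy–Schwarz applied to $e_i$ and $\mathbf 1_L$ gives
$$(n-O(1))\,|s_i|\le\sqrt{d_iH[\mathbf 1_L]}+\sum_{j\in L}|c_j|.\tag{10}$$
Therefore $s_i=O(1/n)$ and $c_i=\sigma_i+O(1/n^2)$.

Let $r_i$ be the number of missing links from $i\in M$ to $L$. The second equation of (3) shows that the integer $\sum_{j\in L}R_{ij}$ is $O(1/n)$. Hence
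$$\sum_{j\in L}R_{ij}=0\qquad(i\in M),\tag{11}$$
and in particular $|L|-r_i$ is even.

Now sum the equations $\partial_jU=0$ over $j\in L$. Positive links in $L$ cancel, and negative links in $L$ contribute $O(1/n)$ in total. Each link from $L$ to $i\in M$ contributes $\sigma_i+O(1/n^2)$. So the integer $\sum_{i\in M}\sigma_i(|L|-r_i)$ is zero. As $|L|\to\infty$, this gives
$$\sum_{i\in M}\sigma_i=0,\qquad\sum_{i\in M}\sigma_ir_i=0,\qquad m\text{ is even},\qquad r_i\equiv n\pmod 2.\tag{12}$$

**Reduction to two configurations.** Along a subsequence, $\sigma$ and the signed graph on $M$ are fixed, and $C\to\gamma$. The submatrix of $H$ on $M$ tends to a matrix $H^0\succeq0$. Its off-diagonal entries are $\pm1$ on links and $0$ elsewhere, and by (6),
$$H^0_{ii}=q_i-1+\sigma_i\gamma.$$
Let $E_{\ne}$ and $E_=$ count the missing links in $M$ between the classes and within the classes. Then
$$0\le\operatorname{tr}H^0=2(E_{\ne}-E_=)-m.\tag{13}$$

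Suppose that (i) holds and $m\ge6$. Every $i\in M$ has a neighbor $k$ in the other class, and $1\le H^0_{ii}H^0_{kk}\le(1+\gamma)(1-\gamma)$. Hence $\gamma=0$ and all diagonal entries equal $1$. So $H^0$ is the Gram matrix of unit vectors, and two of these are parallel exactly when the nodes are adjacent. The graph on $M$ has minimum degree at least $m-3\ge m/2$, so it is connected, and therefore complete. This contradicts (13).

In every other case with $m\ge4$, we have $E_{\ne}+E_=\le4$. For odd $n$ under (ii), the bound is even $2$, because all $r_i\ge1$. So $M$ contains at least two links. The diagonal entries at the ends of a link are positive with sum at least $2$, so $\operatorname{tr}H^0>2$. By (13), $E_{\ne}-E_=\ge m/2+2$. This forces $m=4$, $E_{\ne}=4$ and $E_==0$. Either hypothesis then forces all $r_i=0$.

We are left with this configuration and with $m=2$. Write $C_L=\sum_{j\in L}c_j$.

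**Four nodes.** After a reflection, $C_L\ge0$. Let $X$ be the class with $\sigma=-1$, and flip one of its nodes if necessary so that its link is positive.

No missing link joins $L$ to $M$. So (6) gives first $\max_L|c_j|=O(|C|/n)$, and then $c_j=(1+O(1/n))C/n$ for $j\in L$. Hence $c_j=O(C_L/n)$. By (11), $\sum_{j\in L}R_{ij}s_j=O(C_L^2/n)$ for $i\in X$. Therefore
$$0\le H[\mathbf 1_X]=\sum_{i\in X}\Big(c_iC_L+s_i\sum_{j\in L}R_{ij}s_j\Big)=(-2+o(1))\,C_L.$$
It follows that $C_L=0$, $H[\mathbf 1_X]=0$, and $\theta_j=\pi/2$ on $L$. Lemma 3.3 now gives $\sum_{i\in X}c_i=0$, which is false.

**Two nodes.** Let $M=\{a,b\}$ with $\sigma_a=1=-\sigma_b$. By (13), the link $ab$ is missing. By (12), $r_a=r_b\equiv n\pmod2$. Either hypothesis then gives $r_a=r_b\le1$.

Since $d_ac_a>0>d_bc_b$, equation (3) shows that $a$ and $b$ have different neighbor sets. So there are distinct $a',b'\in L$ with $aa'$ and $bb'$ missing, and
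$$0<d_ac_a=C_L-c_{a'},\qquad 0>d_bc_b=C_L-c_{b'}.$$
Thus $C_L$, $C$, $d_a$ and $d_b$ are all $O(1/n)$. By (6),
$$c_{b'}=1/n+O(1/n^2),\qquad c_j=O(1/n^2)\quad\text{for }j\in L\setminus\{a',b'\}.$$
By (9), $H[\mathbf 1_L]\le d_a+d_b=O(1/n)$. Inequality (10) now gives $s_a=O(1/n^2)$, so $d_as_a=O(1/n^3)$. On the other hand, (3) and (11) give
$$d_as_a=\sum_{j\in L}R_{aj}(s_j-1)=-\frac{R_{ab'}}{2n^2}+O(1/n^3).$$
Since $R_{ab'}=\pm1$, this is a contradiction.

### 3.4 Proof of Theorem 2.2: Concentration of the Phases

From now on $m\to\infty$, and each node lies on at most two missing links. We show that $L$ is empty and that, after flips, all phases approach $\pi/4$ modulo $\pi$. We use the following result.

**Lemma 3.4** (Jiang et al., 2021, Theorem 2.1, based on Balla et al., 2018). *For every $\alpha\in(0,1)$ there is a number $\Delta(\alpha)$ with the following property. Given any lines through the origin of a Euclidean space with pairwise angle $\arccos\alpha$, one can choose a unit vector on each line so that each chosen vector has inner product $-\alpha$ with at most $\Delta(\alpha)$ others.*

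**Step 1: Almost all links in $M$ are negative.** In this step all matrices are restricted to $M$. Put $t_i=s_i/c_i$, so that $|t_i|\le4$, and let $Q_{ik}=H_{ik}/(c_ic_k)$. Then $Q\succeq0$.

By (2), $Q$ differs from $-tt^{\rm T}-R$ by a matrix of bounded norm. So the largest eigenvalue of $R$ is bounded, and $I+\alpha(B-R)\succeq0$ for a fixed $\alpha\in(0,1)$. This is a Gram matrix of unit vectors with inner products $\pm\alpha$. By Lemma 3.4, we can flip nodes of $M$ so that the positive links in $M$ form a graph of bounded degree.

Let $P$ denote this graph and its adjacency matrix. Then $R=2P-A$, and
$$Q=\mathbf 1\mathbf 1^{\rm T}-tt^{\rm T}+Q^0,\qquad\|Q^0\|=O(1),\tag{14}$$
where
$$Q^0_{ii}=d_i/c_i^2-1+t_i^2,\qquad Q^0_{ik}=-B_{ik}(1-t_it_k)-2P_{ik}\quad(i\ne k).$$
In particular, $Q[y]\le Q^0[y]=O(\|y\|^2)$ whenever $\mathbf 1^{\rm T}y=0$.

Let $\bar t$ be the mean of $t$, and put $\tilde t=t-\bar t\mathbf 1$ and $z=\mathbf 1/m$. Then
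$$0\le Q[\tilde t]=-\|\tilde t\|^4+O(\|\tilde t\|^2),\qquad 0\le Q[z]=1-\bar t^{\,2}+O(1/m).\tag{15}$$
So $\|\tilde t\|=O(1)$. Flipping all of $M$ if necessary, and passing to a subsequence, we may assume
$$\bar t\to\tan\varphi\quad\text{with }\varphi\in[0,\pi/4],\qquad C/\cos\varphi\to\gamma.$$
Put $\kappa=\cos2\varphi\ge0$. By (8), each class has $m/2+o(m)$ nodes.

**Step 2: Local equations.** For $i\in M$ define
$$p_i=\sum_kP_{ik}\sigma_i\sigma_k,\qquad g_i=q_i-1-p_i,\qquad \bar d_i=q_i-1+\sigma_i\gamma,\qquad h_i=\sum_{j\in L}R_{ij}s_j,$$
and let $S=\sum_{i\in M}s_i$. The integers $p_i,q_i,g_i$ are bounded, and $q_i\le2$.

Let $\eta=m^{-1/5}$. Mark the $O(\eta^{-2})$ nodes of $M$ with $|\tilde t_i|>\eta$, and the $O(\eta^{-1})$ nodes of $L$ with $|c_j|>\eta$.

For a marked $j\in L$, let $y$ be the vector $(R_{ij})_{i\in M}$ minus its mean. Let $v_i=y_i/c_i$ on $M$ and $v=0$ on $L$. Since $t^{\rm T}y=\tilde t^{\,\rm T}y$, formula (2) gives
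$$H(e_j,v)=-c_j\|y\|^2+O(\|y\|),$$
while $H[v]=Q[y]=O(\|y\|^2)$. Cauchy–Schwarz and (7) yield $\|y\|^2=O((d_j+1)/c_j^2)=O(\eta^{-3})$. So the integers $R_{ij}$, $i\in M$, are equal apart from $O(\eta^{-3})$ exceptions. Mark these exceptional nodes too.

Call a node of $M$ *good* if it is unmarked and is not joined to a marked node in $B$ or $P$. All but $O(\eta^{-4})=o(m)$ nodes of $M$ are good. By (8), the sum of $1-s_j$ over unmarked $j\in L$ is $O(\eta)$. Therefore
$$\operatorname{dist}(h_i-h_k,\mathbb Z)=o(1)\qquad\text{for good }i,k.\tag{16}$$

An unmarked $k\in M$ has $(c_k,s_k)=\sigma_k(\cos\varphi,\sin\varphi)+o(1)$. The second equation of (3) at $i\in M$ is
$$d_is_i=h_i-S+s_i+\sum_{k\in M}(B_{ik}+2P_{ik})s_k.$$
Together with (6), this gives, for good $i$,
$$d_i=\bar d_i+o(1),\qquad h_i=S+\gamma\sin\varphi+2\sigma_ig_i\sin\varphi+o(1).\tag{17}$$

Finally, on $M$ define
$$\Gamma=\operatorname{diag}(\bar d_i-\kappa)-\kappa B-(1+\kappa)P.$$
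If $y$ is a bounded vector supported on boundedly many good nodes, then
$$0\le Q[y-(\mathbf 1^{\rm T}y)z]\le Q^0[y]+o(1)=\Gamma[y]/\cos^2\varphi+o(1).$$
Only finitely many principal submatrices of $\Gamma$ of a given size can occur. This proves the following property.

> **(P)** For each fixed $r$ and all large $n$, every principal submatrix of $\Gamma$ on at most $r$ good nodes is positive semidefinite.

**Step 3: $\kappa=0$.** Suppose that $\kappa>0$. In this step, "almost every" means all but $o(m)$. Since $B$ and $P$ have bounded degree, almost every node of $M$ is farther than any fixed distance, in their union, from a given set of $o(m)$ nodes.

Name the classes $M_1,M_2$ so that $\sigma_i\gamma=|\gamma|$ on $M_1$. For good $i\in M_2$, property (P) gives $q_i-1-|\gamma|\ge\kappa>0$. Hence $q_i=2$ and $|\gamma|<1$. So almost every node of $M_2$ has two missing links to $M_1$. By counting, almost every node of $M_1$ has two missing links to $M_2$. Thus $\bar d=1+|\gamma|$ almost everywhere on $M_1$, and $\bar d=1-|\gamma|$ almost everywhere on $M_2$.

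By (P), a link of $P$ between good nodes requires $(\bar d_i-\kappa)(\bar d_k-\kappa)\ge(1+\kappa)^2$. This fails if either end lies in $M_2$, because the product is then at most $1-\gamma^2$. Consequently $g_k=1$ for almost every $k\in M_2$. For almost every $i\in M_1$, all $P$-neighbors lie in $M_1$, their number is $p_i$, and $g_i=1-p_i$.

There is a path of missing links through four good nodes, alternating between the classes. Its indicator vector in (P) gives $4(1-\kappa)-6\kappa\ge0$. So $0<\kappa\le2/5$, and therefore $1/2<\sin\varphi<3/4$. Neither $2\sin\varphi$ nor $4\sin\varphi$ is an integer.

By (16) and (17), however, $2(2-p_i)\sin\varphi$ is within $o(1)$ of an integer for almost every $i\in M_1$. Hence $p_i\ge2$ for almost every $i\in M_1$.

Fix an integer $r\ge1+1/\kappa$. It follows that $P$ contains, among the good nodes of $M_1$, a path on $r$ nodes or a cycle on at most $r$ nodes. In either case its indicator vector in (P) gives
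$$2>1+|\gamma|-\kappa\ge2(1+\kappa)(1-1/r)\ge2.$$
This contradiction proves that $\kappa=0$ and $\varphi=\pi/4$.

**Step 4: $L$ is empty.** Now $Q[z]=o(1)$ by (15). Also $Q(z,\tilde t)=-\bar t\|\tilde t\|^2+o(\|\tilde t\|)$ by (14). Cauchy–Schwarz gives
$$\|\tilde t\|=o(1).\tag{18}$$

Let $\hat z_i=1/(mc_i)$ on $M$ and $\hat z=0$ on $L$, so that $H[\hat z]=Q[z]=o(1)$. For $j\in L$,
$$H(e_j,\hat z)\le-s_j+|c_j|+o(1)\le-\tfrac12.\tag{19}$$
By Cauchy–Schwarz, $d_j\to\infty$ uniformly on $L$. By (7) and (8), $\sum_{j\in L}c_j^2=o(1)$.

The proofs of (17) and (P) used only that $t_k\to\tan\varphi$ and $c_j\to0$ at the relevant nodes of $M$ and $L$. So both now hold at all nodes of $M$. Moreover, $h_i=\sum_{j\in L}R_{ij}+o(1)$.

By (17), $\sqrt2(\sigma_ig_i-\sigma_kg_k)$ is within $o(1)$ of an integer for all $i,k\in M$. Since $\sqrt2$ is irrational and the $g_i$ are bounded, there are integers $f,h$ such that
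$$\sigma_ig_i=f,\qquad\sum_{j\in L}R_{ij}=h\quad(i\in M),\qquad h=S+C+\sqrt2f+o(1).\tag{20}$$

Suppose that $L\ne\emptyset$. Then $|h|\le|L|$ and $S=h+O(1)$. Summing the second equation of (3) over $L$ gives
$$\sum_{j\in L}d_js_j\le|L|^2+hS=O(|L|^2).$$
Hence $H[\mathbf 1_L]\le\sum_{j\in L}d_j=O(|L|^2)$. But (19) then gives $|L|^2/4\le H[\mathbf 1_L]H[\hat z]=o(|L|^2)$, which is false. So $L=\emptyset$ and $h=0$.

### 3.5 Proof of Theorem 2.2: Exclusion of the Concentrated States

We now have $M=\mathcal V$. Write $\theta_i=\pi/4+u_i$ if $\sigma_i=1$, and $\theta_i=5\pi/4+u_i$ if $\sigma_i=-1$. Let $\bar u$ be the mean of $u$. By (18) and $\bar t\to1$,
$$\delta:=\max_i|u_i|\to0,\qquad\|u-\bar u\mathbf 1\|\to0.\tag{21}$$
Let $F_{ij}=\sigma_i\sigma_j$ on negative links, and $F_{ij}=0$ otherwise.

**Step 1: The structure of the graph.** By (20), both $C$ and $S$ are bounded, so $\sum_j\sigma_je^{\mathrm iu_j}$ is bounded. Multiply this sum by $e^{-\mathrm i\bar u}=1+o(1)$, take real parts, and use (21). This gives
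$$\frac{S+C}{\sqrt2}=\sum_j\sigma_j\cos u_j=\sum_j\sigma_j+o(1).$$
By (20), the integer $f$ equals $-\sum_j\sigma_j$. Row $i$ of $F$ has sum $\sigma_i\sum_j\sigma_j+g_i$, so
$$F\mathbf 1=0.\tag{22}$$

If $i$ and $k$ lie in different classes, then $g_i+g_k=0$. Hence
$$p_i+p_k=q_i+q_k-2=\bar d_i+\bar d_k\le2.\tag{23}$$
Suppose that such a pair is a link of $P$. Then $0\le\Gamma[e_i+e_k]=\bar d_i+\bar d_k-2$, so equality holds in (23). By (P), $e_i+e_k$ is in the kernel of every $3\times3$ principal submatrix of $\Gamma$ containing $i$ and $k$. So $P$ has no other link at $i$ or $k$. Then $p_i+p_k=-2$, a contradiction.

Positive links therefore stay within the classes, and $p_i$ is the degree of $i$ in $P$. By (23), all nodes of one class have degree at most $1$ in $P$. Thus $P$ has at least $n/4-o(n)$ components with one or two nodes. We call these components *small*.

**Step 2: A lower bound on the weight of the negative links.** A positive link has weight $\cos(u_i-u_j)$, and a negative link has weight $-F_{ij}\sin(u_i+u_j)$. Let $\nu_i$ be the total weight of the negative links at $i$, and put $\rho=\sum_i\nu_i$. By (2), $H\mathbf 1=2\nu$ and $H[\mathbf 1]=2\rho$.

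A small component $X$ contains no negative link, and $H[\mathbf 1_X]=\nu(X):=\sum_{i\in X}\nu_i$. If $j\notin X$ is adjacent to all of $X$, then
$$\sum_{i\in X}\sin(\theta_j+\theta_i)=\sum_{i\in X}F_{ij}\cos(u_i+u_j)\ne0.$$
So $\nu(X)>0$ by Lemma 3.3. Cauchy–Schwarz for $\mathbf 1$ and $\mathbf 1_X$ gives $\nu(X)\le\rho/2$. Applied to $e_j$ and $\mathbf 1_X$, it then gives
$$\Big|\sum_{i\in X}\sin(u_i+u_j)\Big|\le\sqrt{d_j\,\nu(X)}=O(\sqrt\rho).$$
Writing $u_X$ for the mean of $u$ on $X$, we get $u_j+u_X=O(\sqrt\rho)$.

For any node $j$, choose small components $X,Y$ so that $\{j\},X,Y$ are disjoint and have no missing links between them. Then $u_j+u_X$, $u_j+u_Y$ and $u_X+u_Y$ are all $O(\sqrt\rho)$. Hence
$$\rho>0,\qquad\delta^2=O(\rho).\tag{24}$$

**Step 3: An incompatible upper bound.** Put $\alpha_i=\cos u_i$, $\beta_i=\sin u_i$ and $W=\operatorname{diag}(d_i)-P$. In these variables
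$$U=\beta^{\rm T}F\alpha-\tfrac12\big(P[\alpha]+P[\beta]\big).$$
With products and quotients of vectors taken entrywise, the equilibrium equations and the Hessian are
$$W\alpha=-F\beta,\qquad W\beta=-F\alpha,\qquad H[v]=W[v\alpha]+W[v\beta]-2F(v\beta,v\alpha).$$
In particular, $W[\alpha]=W[\beta]$. For $v=\beta/\alpha$ we have $v\alpha=\beta$ and $v\beta=1/\alpha-\alpha$, so
$$0\le H[v]=W[\alpha]+W[1/\alpha-\alpha]+2W(1/\alpha-\alpha,\alpha)=W[1/\alpha].\tag{25}$$

Write $W=\mathcal L+\operatorname{diag}(\epsilon_i)$, where $\mathcal L$ is the Laplacian of $P$ and $\epsilon_i=d_i-p_i=O(1)$. Put $\Lambda=\mathcal L[u]\ge0$ and $T=\sum_i\epsilon_i$. By (21),
$$\mathcal L[\beta]=(1+o(1))\Lambda,\qquad\mathcal L[\alpha]=o(\Lambda),\qquad\mathcal L[1/\alpha]=o(\Lambda).$$

By (22), $\sum_i\epsilon_i\alpha_i=\mathbf 1^{\rm T}W\alpha=0$. Let $\alpha_0=\cos\bar u$. Since $|\alpha_i-\alpha_0|\le\delta|u_i-\bar u|$, we have $\sum_i(\alpha_i-\alpha_0)^2=o(\delta^2)$. For a fixed function $\psi$ that is smooth near $1$, Taylor's formula therefore gives
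$$\sum_i\epsilon_i\psi(\alpha_i)=\big(\psi(\alpha_0)-\alpha_0\psi'(\alpha_0)\big)T+o(\delta^2).$$
Use $\psi(x)=2x^2-1$ in the identity $W[\alpha]=W[\beta]$, and $\psi(x)=x^{-2}$ in (25). We obtain
$$(-3+o(1))T=(1+o(1))\Lambda+o(\delta^2),\qquad 0\le(3+o(1))T+o(\Lambda)+o(\delta^2).$$
Eliminating $T$ gives $0\le-(1+o(1))\Lambda+o(\delta^2)$. Hence $\Lambda=o(\delta^2)$ and $T=o(\delta^2)$. Finally,
$$\rho=T+\sum_{i,j}P_{ij}\big(1-\cos(u_i-u_j)\big)\le T+\Lambda=o(\delta^2).$$
This contradicts (24), and Theorem 2.2 is proved. ∎

### 3.6 Proof of Theorem 2.3

For even $n$, the network of Theorem 2.1 has minimum degree $n-4$.

For odd $n$, take nodes $a_1,a_2,a',b_1,b_2,b'$ and a set $Z=Z_+\cup Z_-$ of $N=n-6$ further nodes, with $|Z_-|=|Z_+|+1$. From the complete graph delete the eight links $a_ib_j$, $a_ia'$ and $b_ib'$, where $i,j\in\{1,2\}$. The minimum degree is $n-4$. The negative links are $a_1a_2$, $b_1b_2$, and all links from $\{a_1,a_2,b_1,b_2\}$ to $Z_-$.

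Consider the state
$$\theta_{a_i}=-y,\quad\theta_{b_i}=\pi+y,\quad\theta_{b'}=\tfrac\pi2-x,\quad\theta_{a'}=\tfrac\pi2+x,\quad\theta_z=\tfrac\pi2\ \ (z\in Z).$$
The forces on $Z$ cancel in pairs, and the other equilibrium equations reduce to
$$\sin2y=\cos y-\cos(x-y),\qquad N\sin x+\sin2x=2\cos(x-y).$$
By the implicit function theorem, the first has a solution $y=x^2/4+O(x^3)$ near $x=0$. For large $N$, the intermediate value theorem then gives a root $x\in(1/N,3/N)$ of the second. This root satisfies $Nx\to2$.

The links from $\{a_1,a_2,b_1,b_2\}$ to $Z_+$ have weight $-\sin y$. All other weights are positive. For $z\in Z_+$, use
$$(v_{a_i}-v_z)^2\le2(v_{a_i}-v_{b'})^2+2(v_{b'}-v_z)^2,$$
and use the same inequality with $b_i,a'$ in place of $a_i,b'$.

In (2), this lowers the weight $\sin(x-y)$ of each link $a_ib'$ and $b_ia'$ by at most $N\sin y=(\frac12+o(1))x$. It lowers the weight $\cos x$ of each link $b'z$ and $a'z$ by $4\sin y$. For large $n$, all these weights remain positive.

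So $H[v]$ is bounded below by a sum of squares with positive coefficients. That sum vanishes only if $v$ is constant and $v_{a_1}=-v_{a_2}$, that is, only if $v=0$. By Lemma 3.1 the equilibrium is exponentially stable. It is spurious because $c_{a_1}>0>c_{b_1}$. ∎

## 4. Numerical Example

The smallest instance of Theorem 2.1 can be computed exactly. For $n=6$, equation (5) gives $\sin x=1/4$. In the order $(a,b_1,b_2,b,a_1,a_2)$,
$$\theta^*\approx(0,\ 1.318,\ 1.318,\ 3.142,\ 1.823,\ 1.823)^{\rm T},$$
and the Hessian is
$$H=\frac18\begin{bmatrix}4&-2&2&0&0&0\\-2&24&-8&0&-7&-7\\2&-8&24&0&-7&-7\\0&0&0&4&-2&2\\0&-7&-7&-2&24&-8\\0&-7&-7&2&-8&24\end{bmatrix}.$$
Its eigenvalues are $1/4$, $15/4$, and $(9\pm\sqrt{51})/4$, the last two with multiplicity two. For the stepsize $\mu=0.1$ used by Meng et al., the linearization of (1) has spectral radius $0.975$. The energy at $\theta^*$ is $-6.5$, while the global minimum is $-10$.

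## 5. Conclusions

For Kuramoto oscillators whose antagonistic links negate the phase, the half-circle condition for consensus in absolute values is sharp even on fixed graphs with only five missing links. On large fixed, bidirectional, unweighted graphs, stable disagreement is excluded for all signs by minimum degree $n-3$, or by having at most four missing links (six if $n$ is odd). Neither condition can be weakened. An explicit value of $n_0$, and almost global convergence under these conditions, remain open.
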